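# Rank Reversals without Drift: Replicate Ensembles of ReLU Networks Get Worse with More Data

Claude

*Autonomous unpublished manuscript*

## Abstract

When a forecaster deteriorates as its training window grows, the usual diagnosis is drift. We show that replicate ensembling produces the same symptom on independent, identically distributed data. We study least-squares ReLU networks of width $k$ with one input, fitted on random subsamples and then averaged. For every non-affine $C^3$ target, there is a range of memories in which a single network attains the best loss in its class, to first order, and almost all of that loss is variance. Ensembling reduces this variance. For generic targets, longer memory turns it back into bias, so unlimited data can be worse than a finite window by an arbitrarily large factor. For smooth targets with positive second derivative, we also compute the coefficient of $1/h$ in the loss at memory $h$. It grows like $k$ for frozen features, like $k^2$ for one trained network, and like $-k^4$ for the ensemble. With a quadratic target and six replicates on 80% subsamples, it is negative for every $k\ge4$.

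## 1 Introduction

The choice of a training window is normally described as a contest between sampling error and stale data (Pesaran and Timmermann, 2007; Capponi et al., 2025). Song and Ding (2026) use this description to explain why model rankings change with the memory $h$. They write the loss as a constant, a variance term $V/h$, and two drift terms, and they carry this form to trained networks through a frozen-feature surrogate. They also average replicates fitted on 80% subsamples, which removes a penalty that they call instability. If $V>0$ and nothing drifts, their expansion favors the longest window.

Putting the expansion and the ensemble together raises two questions. (1) Does a replicate ensemble need drift in order to prefer a finite memory? (2) Is its variance coefficient $V$ positive at all?

**For ReLU networks, the answer to both questions is no.** Instability is a cost for each replicate, but it also lets the average leave the model class. More data remove the instability and force the average back into the class.

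The argument has three parts. We first show that a trained network is nearly unbiased at moderate memory, although approximation error dominates its loss. We then show that its replicates coalesce at long memory. Finally, we compute the spectrum of the loss Hessian, which determines how the limit is approached. Our contributions are:

- **Finite optimal memory under stationarity.** For generic smooth targets and all large widths, the ensemble is better at a finite memory than with unlimited data. The ratio can be made arbitrarily large. The effect reverses a ranking against a smaller linear model, and rescaling the forecast does not repair it.
- **A negative variance coefficient.** We determine $V$ for single networks and for ensembles. Among smooth targets with positive second derivative, the leading constants do not depend on the target.

## 2 Related Work

**Non-monotone learning curves.** More data can hurt near an interpolation threshold (Nakkiran, 2019), on specially constructed distributions (Loog et al., 2019), and when the training and test losses differ (Loog and Duin, 2012). Viering and Loog (2021) survey these effects. Ours occurs far from interpolation, for generic targets, with squared loss throughout.

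**Bagging and misspecification.** The gain from averaging equals the dispersion of the members (Krogh and Vedelsby, 1995). Bühlmann and Yu (2002) show that bagging smooths unstable thresholds. Buja and Stuetzle (2006), Friedman and Hall (2007), and Fushiki (2005) give expansions for bagged estimators, the last under misspecification. Our fixed-width expansion is of this classical type, and the new part is its evaluation and sign. Grünwald and van Ommen (2017) observe that Bayesian mixtures can outperform the best member of a misspecified nonconvex model. Eaton et al. (2026) bound the disagreement of near-optimal networks from above. We determine its size for least-squares fits in one dimension.

**Randomized partitions.** Averaging deliberately shifted partitions reduces bias (Scott, 1985; Arlot and Genuer, 2014). We prove that observation noise supplies the shift by itself, even though each fit is an exact global minimizer. The proof follows an idea from disordered systems: a symmetry that is cheap to impose forces an averaged order parameter to vanish (Aizenman and Wehr, 1990).

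**Free knots and effective dimension.** Our networks are linear splines with free knots. Barrow and Smith (1978) found their sharp approximation error, Barrow et al. (1978) proved eventual uniqueness of the best approximation to a convex target, and Shen et al. (2020) give minimax estimation rates. The effective dimension of nonlinear least squares is a trace involving the inverse Hessian (Hansen and Sokol, 2014), and degrees of freedom can far exceed the parameter count (Janson et al., 2015). We know of no earlier proof that free-knot fits are nearly unbiased, or that their effective dimension is quadratic in the width.

## 3 Memory, Instability, and Approximation Error

The observations are independent copies of $(X,Y)$, where
$$Y=m(X)+\varepsilon,\qquad X\sim\mathrm{Unif}[0,1],\qquad \varepsilon\sim N(0,\sigma^2),\quad\sigma>0,$$
and $\varepsilon$ is independent of $X$. Write $\|\cdot\|$ for the norm of $L^2[0,1]$. The width-$k$ networks, with a linear skip connection, and their approximation error are
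$$\mathcal F_k=\Big\{x\mapsto\beta_0+\beta_1x+\sum_{i=1}^kc_i(x-t_i)_+\Big\},\qquad \mathcal A_k=\inf_{f\in\mathcal F_k}\|f-m\|^2 .$$

Fix a fraction $q\in(0,1]$ and a level $B\ge6\|m\|_\infty$. A *replicate* draws $N=\lfloor qh\rfloor$ of the $h$ observations without replacement and computes a global least-squares fit $\hat f\in\mathcal F_k$. Ties are broken by any measurable rule that ignores the order of the data. The forecast $\tilde f$ is $\hat f$ clipped to $[-B,B]$. The *ensemble* $\bar f$ averages $M$ replicates with independently drawn subsamples. Set
$$\mathcal L_{k,M}(h)=\mathrm E\|\bar f-m\|^2,\qquad \tau=(1-q)(1-1/M).$$
The population $R^2$ is a decreasing affine function of $\|\bar f-m\|^2$. The replicate-ensemble identity reads
$$\mathcal L_{k,M}(h)=\mathcal L_{k,1}(h)-\tfrac12(1-1/M)\,\mathrm E\|\tilde f_1-\tilde f_2\|^2,\tag{1}$$
where the subtracted term is the expected instability, without normalization. All proofs are in Appendix A.

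### 3.1 Approximation error as variance

The error $\mathcal A_k$ has order $k^{-4}$, and it dominates the loss once $h\gg k^5\log k$. It is usually identified with squared bias. The next result shows that this identification can fail completely.

**Proposition 1 (approximation error becomes variance).** Let $m\in C^3[0,1]$ be non-affine, and fix $q$ and $M$. Let $k\to\infty$ with
$$h/(k^5\log k)\to\infty,\qquad h/k^{5+1/7}\to0.\tag{2}$$
Then a single replicate satisfies
$$\|\mathrm E\tilde f-m\|^2=o(\mathcal A_k),\qquad \mathrm E\|\tilde f-\mathrm E\tilde f\|^2=(1+o(1))\mathcal A_k .$$
Consequently,
$$\boxed{\frac1M-o(1)\le\frac{\mathcal L_{k,M}(h)}{\mathcal A_k}\le1-\tau+o(1).}\tag{3}$$

The intuition is geometric. A good network leaves a residual with one arch between each pair of knots, and each arch has mean zero. Long runs of knots can slide together at almost no cost. The noise therefore decides where the arches fall, and they cancel in expectation.

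### 3.2 The long-memory limit and rank reversal

Call a non-affine $m\in C^3[0,1]$ *regular* if its best width-$k$ approximation is unique for all large $k$. Here a jump is allowed at the price of two knots, since such functions are limits of networks.

**Proposition 2 (finite optimal memory without drift).** The regular targets contain a dense $G_\delta$ subset of $C^3[0,1]$. They also contain every $m\in C^\infty[0,1]$ with $m''>0$. Let $m$ be regular, $q<1$, and $M\ge2$. The following hold for all large $k$.

(a) As $h\to\infty$, $\mathcal L_{k,M}(h)\to\mathcal A_k$. The loss attains its minimum at a finite memory, and
$$\boxed{\liminf_{k\to\infty}\frac{\lim_{h\to\infty}\mathcal L_{k,M}(h)}{\min_h\mathcal L_{k,M}(h)}\ge\frac1{q+(1-q)/M}.}\tag{4}$$

(b) Part (a) also holds for the optimally rescaled loss $\mathrm E\min_\gamma\|\gamma\bar f-m\|^2$.

(c) There are $k+3$ fixed features for which clipped linear regression loses to the ensemble at the memories (2) and beats it at all sufficiently long memories.

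The right side of (4) is unbounded as $q\to0$ and $M\to\infty$. Since the optimally rescaled $R^2$ equals the squared alignment of Song and Ding (2026), part (b) identifies the deterioration as a loss of alignment. **A complex model can win on a short window and lose to a simple model on a long window when nothing drifts.**

### 3.3 The sign of the variance coefficient

We next fix the width and let the memory grow.

**Proposition 3 (variance coefficient).** Let $m\in C^\infty[0,1]$ satisfy $m''>0$, and let $k\ge k_0(m)$. As $h\to\infty$,
$$\mathcal L_{k,M}(h)=\mathcal A_k+\frac{V_{k,M}}h+o(1/h),\qquad V_{k,M}=\frac1q\sum_{j=1}^{2k+2}s_j\mu_j(1-\tau\mu_j).\tag{5}$$
Here $\sigma^2\le s_j\le\sigma^2+O(k^{-4})$, and $\mu_j=1$ for $j>k$. Uniformly in $j\le k$,
$$\mu_j=\frac32\csc^2\!\Big(\frac{j\pi}{2(k+1)}\Big)\,\big(1+O(1/k)\big).\tag{6}$$
Hence, as $k\to\infty$,
$$\boxed{V_{k,1}\sim\frac{\sigma^2}qk^2,\qquad V_{k,M}\sim-\frac{2\tau\sigma^2}{5q}k^4\quad\text{if }\tau>0.}\tag{7}$$

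If we freeze the knots at their optimal positions, only the $k+2$ unit values of $\mu_j$ remain. The frozen surrogate thus has a positive coefficient of order $k$. **It misses the order of $V$ for one network and the sign of $V$ for the ensemble.** This is consistent with the transfer inequality of Song and Ding (2026), whose error term here has order $h^{-1/2}$ and cannot resolve $V/h$.

## 4 An Exactly Solvable Case

Take a quadratic target and the replicate scheme of Song and Ding (2026), with $q=0.8$ and $M=6$. Then $\tau=1/6$. By (4), unlimited memory raises the loss of wide ensembles by at least 20%, asymptotically. The sign change in Proposition 3 needs only a few hidden units.

**Proposition 4 (quadratic target).** Let $m$ be a polynomial of degree two. Then (5) holds for every $k\ge1$, and (6) holds with no error term. With $n=k+1$,
$$d_1:=\sum_j\mu_j=(k+1)(k+2),\qquad d_2:=\sum_j\mu_j^2=n+1+\frac{(n^2-1)(2n^2+7)}5 .$$
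For $q=0.8$, we have $V_{k,6}<0$ for every $k\ge4$ and every $\sigma>0$. In particular, $\mathcal L_{k,6}(2h)>\mathcal L_{k,6}(h)$ for all large $h$.

**Table 1.** Values of $qV/\sigma^2$ in the weak-signal limit $\mathcal A_k/\sigma^2\to0$, computed from Proposition 4.

| Width $k$ | Parameters | Frozen knots, $k+2$ | One network, $d_1$ | Ensemble, $d_1-d_2/6$ |
|---:|---:|---:|---:|---:|
| 1 | 4 | 3 | 6 | 4.0 |
| 2 | 6 | 4 | 12 | 4.7 |
| 4 | 10 | 6 | 30 | −16.6 |
| 8 | 18 | 10 | 90 | −362.3 |
| 32 | 66 | 34 | 1122 | −78126.3 |

## 5 Conclusion

The split of a network's approximation error into bias and variance depends on the memory. At moderate memory it is almost all variance, and in the limit it is all bias. The loss of one network barely registers this change, but the loss of an ensemble rises.

**Implications for diagnosing drift.** A comparison of windows at a fixed subsampling fraction changes both the age of the data and the sample size of each replicate. Holding $N$ fixed separates the two. Under i.i.d. sampling, the expected ensemble loss is then nonincreasing in $h$, by (14) below. This makes fixed $N$ a suitable control.

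**Limitations and future work.** We assume one input, a uniform design, Gaussian noise, and global least squares. The ratios concern excess loss, so the absolute change in $R^2$ has order $k^{-4}$. We do not claim that this mechanism caused the empirical reversals of Song and Ding (2026). The upper limit in (2) is probably not sharp. Comparing $V_{k,M}/h$ with $\mathcal A_k$ suggests that the replicates coalesce near $h=k^8$, which we have not proved.

## AI Use Statement

This paper, including its proofs, was written by an AI system. It reports no simulations.

## Appendix A: Theoretical Results and Proofs

Sections A.1–A.3 prove the results of Sections 3.1–3.3, and Section A.4 proves Proposition 4.

We write $P_N$ for the empirical measure of one subsample, and $\langle\cdot,\cdot\rangle_N$ and $\|\cdot\|_N$ for its inner product and norm. For a random variable $W$, put $[W]_p=(\mathrm E|W|^p)^{1/p}$.

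The fit $\hat f$ exists. Once we fix the sign of each $c_i$ and the data gap containing each $t_i$, the fitted vectors form a finitely generated cone. A finite union of such cones is closed.

Let $\overline{\mathcal F}_k$ consist of the piecewise affine functions with $i$ continuous kinks and $l$ jumps, where $i+2l\le k$. Two nearby knots can bridge a jump over a short data-free interval. Hence every member of $\overline{\mathcal F}_k$ is an $L^2$ limit of members of $\mathcal F_k$, and it agrees on the sample with one of them.

### A.1 Approximation error as variance

In this section $m\in C^3$ is non-affine, (2) holds, and $C$ depends only on $m,\sigma,B,q$. Let $e(a,a')$ be the smallest integrated squared error of a line against $m$ on $[a,a']$. Let $\mathcal A_k^\circ\le\mathcal A_k$ be the smallest error of a piecewise affine function with at most $k+1$ pieces, with all jumps allowed. Put $Z=\int_0^1|m''|^{2/5}>0$.

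**Lemma A.1 (approximation).** Both $k^4\mathcal A_k$ and $k^4\mathcal A_k^\circ$ tend to $Z^5/720$. Every clipped member of $\mathcal F_k$ has squared error at least $\mathcal A_k^\circ$.

**Proof.** The limit is that of Barrow and Smith (1978). We include an argument under our smoothness assumption.

The least-squares residual of $x^2/2$ on an interval of width $w$ has squared norm $w^5/720$. Taylor's theorem therefore gives
$$e(a,a')^{1/5}=720^{-1/5}\int_a^{a'}|m''|^{2/5}+O\big((a'-a)^{7/5}\big).$$
Refine any partition into $k+1$ cells by adding $\lceil\sqrt k\rceil$ equally spaced points. This does not increase the error, and now $\sum e^{1/5}=720^{-1/5}Z+o(1)$. Hölder's inequality gives $\liminf k^4\mathcal A_k^\circ\ge Z^5/720$.

For the upper bound, take $K=\lceil k^{3/4}\rceil$ equal blocks. On block $j$, replace $m$ by a Taylor quadratic $Q_j$, with uniform error $O(K^{-3})=o(k^{-2})$. Put $z_j=|Q_j''|^{2/5}/K$, and cut the block into $n_j=1+\lfloor(k-3K)z_j/\sum_lz_l\rfloor$ equal cells. The cellwise least-squares fit to $Q_j$ is continuous within the block, so the whole fit lies in $\overline{\mathcal F}_k$. Its squared error against the quadratics is
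$$\sum_j\frac{z_j^5}{720n_j^4}\le\frac{(\sum_jz_j)^5}{720(k-3K)^4},$$
and $\sum_jz_j\to Z$.

Finally, suppose $|f|>B$ somewhere on an affine piece $J$ of $f$. Then $|f|\ge B/2$ on a quarter of $J$. The clipped error on $J$ is thus at least $|J|\,\|m\|_\infty^2$, so replacing the clipped function by zero on $J$ does not increase it. After all such replacements, the function has at most $k+1$ affine pieces. ∎

Put $\hat r=m-\hat f$ and $\tilde r=m-\tilde f$. Define
$$\mathcal E(r)=\|r\|_N^2+2\langle\varepsilon,r\rangle_N,\qquad\Phi_j=\min_{f\in\mathcal F_j}\mathcal E(m-f),\qquad\Phi=\Phi_k=\mathcal E(\hat r).$$
For an interval $J$, let $\Pi_J$ be the empirical projection onto the span of $1_J$, $x1_J$, and $m1_J$. Put $\Lambda=\max_J\|\Pi_J\varepsilon\|_N^2$. Given the design, $N\Lambda/\sigma^2$ is a maximum of at most $N^2$ chi-squared variables with at most three degrees of freedom. Hence
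$$[\Lambda]_2\le C\log N/N=o(k^{-5}).$$
Suppose $r$ equals $m$ minus a line on each of $j$ disjoint intervals and vanishes elsewhere. Cauchy–Schwarz gives
$$|\langle\varepsilon,r\rangle_N|\le\sqrt{j\Lambda}\,\|r\|_N,\qquad-j\Lambda\le\mathcal E(r)\le2\|r\|_N^2+j\Lambda.\tag{8}$$

**Lemma A.2 (loss of one replicate).** Uniformly over deterministic $g$ with $|g|\le B$,
$$\mathrm E\|\tilde f-g\|_N^2=(1+o(1))\,\mathrm E\|\tilde f-g\|^2+o(k^{-4}).\tag{9}$$
Moreover,
$$\mathrm E\|\tilde r\|^2=(1+o(1))\mathcal A_k,\qquad\mathrm E\|\hat r-\tilde r\|_N^2=o(k^{-4}),\qquad\big[\|\hat r\|_N\big]_4\le Ck^{-2}.\tag{10}$$

**Proof.** We use the relative deviation inequality of Haussler (1992). For a suitably measurable class of functions $\psi$ with values in $[0,K]$, and for $\nu>0$ and $0<\delta<1$,
$$\Pr\big\{\exists\psi:\ |P_N\psi-P\psi|>\delta(\nu+P_N\psi+P\psi)\big\}\le C_0\,\mathcal N(c_0\delta\nu)\,e^{-c_0\delta^2\nu N/K}.$$
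Here $c_0,C_0$ are absolute constants, and $\mathcal N$ is the largest empirical $L^1$ covering number on $2N$ points.

Apply it to the squared differences between clipped networks and $g$. Knots divide $2N$ points in at most $(2N+1)^k$ ways, and clipped lines have pseudo-dimension at most two. Thus $\log\mathcal N(s)\le Ck\log(N/s)$ for $s\le1/2$. For fixed $\delta$, the choice $\nu=C_\delta k\log N/N=o(k^{-4})$ makes the probability at most $1/N$. Taking expectations and then letting $\delta\downarrow0$ proves (9).

For any $r_0\in m-\mathcal F_k$, the inequality $\mathcal E(\hat r)\le\mathcal E(r_0)$ and (8) give
$$\|\hat r\|_N\le\|r_0\|_N+2\sqrt{(k+1)\Lambda}.$$
Interpolation on a uniform grid has $|r_0|\le Ck^{-2}$, which gives the fourth-moment bound. A nearly optimal $r_0$ gives $\mathrm E\|\hat r\|_N^2\le\mathcal A_k+o(k^{-4})$.

Since $\tilde r(\hat r-\tilde r)\ge0$ pointwise, we have $\|\tilde r\|_N^2+\|\hat r-\tilde r\|_N^2\le\|\hat r\|_N^2$. By (9) and Lemma A.1, $\mathrm E\|\tilde r\|_N^2\ge\mathcal A_k-o(k^{-4})$. These bounds and (9) give the other two claims. ∎

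**Lemma A.3 (price of one knot).** There is a random variable $\eta$ with $[\eta]_2\le Ck^{-5}$ such that $\Phi_j-\Phi_{j+1}\le\eta$ for all $j\ge k\ge8$.

**Proof.** Let $\Omega$ be $k$ times the largest empirical mass among the $k$ cells of the uniform grid. Summing the variances of these masses gives $[\Omega]_2\le1+k/\sqrt N\le C$.

Let $f$ attain $\Phi_{j+1}$. We may assume that it has $j+1$ distinct interior knots, since otherwise $\Phi_j=\Phi_{j+1}$. There are $\lfloor j/4\rfloor\ge k/8$ nonoverlapping intervals spanned by five consecutive knots. One of them, $J$, has length at most $8/k$.

Replace $f$ on $J$ by a tangent line of $m$ at a point of $J$. This removes five kinks and creates at most two jumps, so the result lies in $\overline{\mathcal F}_j$. By (8), the old contribution of $J$ to $\mathcal E$ is at least $-4\Lambda$. The new residual is $O(k^{-2})$ on $J$, so the new contribution is at most $C\Omega k^{-5}+\Lambda$. Take $\eta=C\Omega k^{-5}+5\Lambda$. ∎

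We now introduce the approximate symmetry. Divide $[0,1)$ into blocks of length $\ell=1/\lceil k^{6/7}\rceil$, and fix a block $I$. For $s\in[0,\ell)$, let $\rho=\rho_s$ translate $I$ cyclically by $s$ and fix all other points. Let $\Phi^\rho$ be the value of $\Phi$ for the design $(\rho X_i)$ with the same noise $(\varepsilon_i)$. The rotated data have the same law as the original data.

**Lemma A.4 (rotation is cheap).** Uniformly in $I$ and $s$, we have $[\Phi-\Phi^\rho]_2\le Ck^{-5}$.

**Proof.** On $I$, the target is a quadratic plus $O(\ell^3)$. Translating a quadratic changes it by an affine function. Hence
$$m\circ\rho=m+p+d,\qquad|d|\le C\ell^31_I,$$
where $p$ vanishes outside $I$ and is affine on each side of the wrap-around point. Since $N\ell\ge1$, we have $\mathrm EP_N(I)^2\le2\ell^2$. Therefore $[\|d\|_N]_4\le C\ell^{7/2}\le Ck^{-3}$.

Let $\hat f^\rho$ be the fit to the rotated data, and put $u=(m-\hat f^\rho)\circ\rho$. Then $\Phi^\rho=\mathcal E(u)$, and $\|u\|_N$ has the law of $\|\hat r\|_N$. Also,
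$$u-d=m-(\hat f^\rho\circ\rho-p).$$
The function in parentheses has at most $k$ kinks and three further breakpoints, so it lies in $\overline{\mathcal F}_{k+6}$. Lemma A.3 gives
$$\Phi-6\eta\le\Phi_{k+6}\le\mathcal E(u-d)\le\Phi^\rho+2\|u\|_N\|d\|_N+\|d\|_N^2+2|\langle\varepsilon,d\rangle_N|.$$
By (10), the last three terms have $[\cdot]_2$ norms at most $Ck^{-5}$, $Ck^{-6}$, and $Ck^{-3}N^{-1/2}$. This bounds the positive part of $\Phi-\Phi^\rho$. The pair $(\Phi^\rho,\Phi)$ has the law of $(\Phi,\Phi^{\rho^{-1}})$, so the same bound holds for the negative part. ∎

Define the in-sample bias $b_{\rm in}\in L^2[0,1]$ through the Riesz representation
$$\langle b_{\rm in},g\rangle=\mathrm E\langle\hat r,g\rangle_N .$$
The next step converts near-invariance of the optimal value into near-invariance of the mean residual.

**Lemma A.5 (in-sample bias).** We have $\|b_{\rm in}\|^2\le CNk^{-64/7}=o(k^{-4})$.

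**Proof.** Given the design, $\Phi$ is a finite infimum of affine functions of $\varepsilon$. It is therefore concave and locally Lipschitz, with $\partial\Phi/\partial\varepsilon_i=2\hat r(X_i)/N$ almost everywhere. This gradient grows at most linearly in $\varepsilon$. Gaussian integration by parts gives
$$2\sigma^2\langle b_{\rm in},g\rangle=\mathrm E\Big[\Phi\sum_i\varepsilon_ig(X_i)\Big].\tag{11}$$
Apply (11) to $g$ with the rotated data, and to $g\circ\rho$ with the original data. Subtracting and using Lemma A.4,
$$2\sigma^2\langle b_{\rm in},g-g\circ\rho\rangle=\mathrm E\Big[(\Phi^\rho-\Phi)\sum_i\varepsilon_ig(\rho X_i)\Big]\le Ck^{-5}\sqrt N\,\|g\|.$$
Thus $\|b_{\rm in}-b_{\rm in}\circ\rho_s^{-1}\|\le Ck^{-5}\sqrt N$. Let $b_I$ be the mean of $b_{\rm in}$ on $I$. Averaging over $s$ gives
$$\int_I(b_{\rm in}-b_I)^2\le CNk^{-10}.\tag{12}$$

It remains to bound $b_I$. Adding a constant on $I$ costs at most four knots. Hence $\mathcal E(\hat r+c1_I)\ge\Phi-4\eta$ for every real $c$. Minimizing over $c$ yields
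$$\langle\hat r+\varepsilon,1_I\rangle_N^2\le4\eta P_N(I).$$
Since $\mathrm E\langle\varepsilon,1_I\rangle_N=0$, Cauchy–Schwarz gives $\ell|b_I|\le(4\ell\,\mathrm E\eta)^{1/2}$. Therefore
$$\ell b_I^2\le Ck^{-5}\le CNk^{-10}.\tag{13}$$
Add (12) and (13), and sum over the $\lceil k^{6/7}\rceil$ blocks. ∎

**Proof of Proposition 1.** Let $b=m-\mathrm E\tilde f$. We have
$$2\langle\tilde r,b\rangle_N=\|\tilde r\|_N^2+\|b\|_N^2-\|\tilde f-\mathrm E\tilde f\|_N^2 .$$
Take expectations and apply (9) with $g=m$ and with $g=\mathrm E\tilde f$. The bias–variance identity gives $\mathrm E\langle\tilde r,b\rangle_N=\|b\|^2+o(k^{-4})$. On the other hand, Lemma A.5 and (10) give
$$\mathrm E\langle\tilde r,b\rangle_N=\langle b_{\rm in},b\rangle-\mathrm E\langle\hat r-\tilde r,b\rangle_N\le o(k^{-2})\|b\|.$$
Hence $\|b\|^2=o(k^{-4})$. The variance statement follows from (10).

Let $U_h$ be the average of $\tilde f$ over all subsamples of size $N$. Given the data, the replicates are independent with mean $U_h$. Therefore
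$$\mathcal L_{k,M}(h)=\|b\|^2+\tfrac1M\mathrm E\|\tilde f-\mathrm E\tilde f\|^2+\big(1-\tfrac1M\big)\mathrm E\|U_h-\mathrm E\tilde f\|^2.\tag{14}$$
For each $x$, $U_h(x)$ is a U-statistic of degree $N$. Its variance is nonincreasing in $h$ at fixed $N$, and it is at most $(N/h)\operatorname{Var}\tilde f(x)$ (Hoeffding, 1948). Since $1/M+(1-1/M)q=1-\tau$, this proves (3). ∎

### A.2 The long-memory limit and rank reversal

We now fix $k$. Put
$$\Xi=\sup_J\ \max_{\phi\in\{1,x,x^2,y,xy,y^2\}}\big|(P_N-P)(\phi\,1_{\{x\in J\}})\big|,$$
where $J$ ranges over intervals. These functions form finitely many VC classes whose envelopes have all moments. Hence $\mathrm E\,\Xi^4=O(N^{-2})$ (van der Vaart and Wellner, 1996, Theorem 2.14.1).

**Lemma A.6 (replicates coalesce).** Suppose $m$ has at most one best approximation in $\overline{\mathcal F}_k$. Then it has exactly one, $f^*$, and $|f^*|\le2\|m\|_\infty$. Along every sequence of samples with $\Xi\to0$, we have $\|\tilde f-f^*\|\to0$. If $f^*$ has $k$ distinct interior kinks, the parameters of $\hat f$, with ordered knots, converge as well.

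**Proof.** Represent $\hat f$ with $k$ ordered knots in $[0,1]$. From any subsequence, extract one along which the knots converge. Their limits cut $(0,1)$ into open cells.

On a compact subinterval of a cell, $\hat f$ is eventually affine. Its empirical loss is bounded, and the empirical Gram matrix of $1,x$ there has a positive definite limit. Thus its coefficients are bounded. After a further extraction, $\hat f$ converges almost everywhere to a function $f$ that is affine on each cell. This limit is continuous at any interior point approached by only one knot. Hence $f\in\overline{\mathcal F}_k$.

Restrict the empirical loss to compact subintervals, and let them exhaust the cells. For every $g\in\mathcal F_k$, this gives
$$P(y-f)^2\le\liminf P_N(y-\hat f)^2\le P(y-g)^2 .$$
So $f$ is the best approximation $f^*$. If it has $k$ kinks, each attracts exactly one knot, and all parameters converge.

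To bound $f^*$, add $\lambda v$ to it on a maximal affine piece, with $v$ affine and $\lambda$ small. At a continuous kink, restore continuity by moving the knot to the new intersection of the lines. This repair changes the loss by $O(\lambda^2)$. Optimality therefore makes $f^*$ the least-squares line of $m$ on that piece. The maximum modulus of a line on an interval is at most twice its root mean square, so $|f^*|\le2\|m\|_\infty$. Bounded convergence now gives $\|\tilde f-f^*\|\to0$. ∎

**Proof of Proposition 2.** The map
$$m\mapsto\|m\|^2-\mathcal A_k=\sup_{f\in\overline{\mathcal F}_k}\{2\langle m,f\rangle-\|f\|^2\}$$
is continuous and convex on $C^3[0,1]$. By Mazur's theorem, a continuous convex function on a separable Banach space is Gâteaux differentiable on a dense $G_\delta$ set (Phelps, 1993). Each best approximation $f$ supplies the subgradient $2\langle\cdot,f\rangle$, so there is at most one on this set. Intersect these sets over $k$ and remove the affine functions. This proves the generic claim. Lemma A.7 below covers targets with $m''>0$.

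(a) By Lemma A.6, each replicate converges to $f^*$ in probability. The replicates are bounded, so $\mathcal L_{k,M}(h)\to\mathcal A_k$. By (3), the loss at some finite memory is strictly smaller than this limit. Hence the minimum is attained, and (4) follows.

(b) Rescaling cannot increase the loss at the memories (2). For large $k$ we have $f^*\ne0$, so the rescaled loss tends to $\min_\gamma\|\gamma f^*-m\|^2$. This equals $\mathcal A_k$, because $\overline{\mathcal F}_k$ is closed under scaling.

(c) The residual $m-f^*$ is nonzero, and ReLU functions span a dense subspace of $L^2[0,1]$. Adding a suitable unit therefore lowers the error. So some $g\in\mathcal F_{k+1}$ has $\|g-m\|^2<\mathcal A_k$. Use its $k+1$ units, together with $1$ and $x$, as fixed features. The limiting loss of clipped linear regression is at most $\|g-m\|^2<\mathcal A_k$. At every memory, its loss is at least $\mathcal A_{k+1}^\circ=(1+o(1))\mathcal A_k$, by Lemma A.1. Compare these bounds with (3) and part (a). ∎

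### A.3 The sign of the variance coefficient

Assume $m\in C^\infty[0,1]$ and $m''>0$. Put $n=k+1$, $t_0=0$, and $t_n=1$. Consider a minimizer of
$$G(t)=\sum_{i=1}^ne(t_{i-1},t_i)$$
over ordered knots. Let $f^*$ be the cellwise least-squares fit, and put $r=m-f^*$ and $w_i=t_i-t_{i-1}$.

On each cell, $r$ is strictly convex and orthogonal to lines. It therefore has exactly two zeros and is positive at both ends. In particular, splitting a cell strictly lowers the error, so all $w_i>0$. The stationarity condition
$$\partial_iG=r(t_i-)^2-r(t_i+)^2=0$$
makes $f^*$ continuous. Its slopes are secant slopes of $m$ on successive cells, so its slope changes $c_i$ are positive. Thus $f^*\in\mathcal F_k$ and $\mathcal A_k=\min G$. Write $r_i=r(t_i)>0$.

The uniqueness statement in the next lemma is due to Barrow et al. (1978). We also need the spectrum, and one argument gives both.

**Lemma A.7 (knot spectrum).** For large $k$, the minimizer of $G$ is unique and $\|r\|_\infty=O(k^{-2})$. Let $\mathsf W=\operatorname{diag}(r_ic_i)$. The ordered eigenvalues of $\tfrac12\mathsf W^{-1/2}\nabla^2G\,\mathsf W^{-1/2}$ are
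$$\tfrac23\sin^2\!\Big(\frac{j\pi}{2n}\Big)\big(1+O(1/n)\big),\qquad j=1,\dots,k.$$

**Proof.** Use the coordinate $S(x)=Z^{-1}\int_0^x(m'')^{2/5}$. Put $\alpha=S(a)$, $\alpha'=S(a')$, and $\omega=\alpha'-\alpha$.

The ratio $e(a,a')/(a'-a)^5$ is the squared $L^2[0,1]$ distance from the lines to the function
$$u\mapsto\int_0^u(u-v)\,m''\big(a+v(a'-a)\big)\,dv.$$
It extends to a smooth, positive, symmetric function on $[0,1]^2$. The same is then true of $e/\omega^5$, which equals the constant $Z^5/720$ on the diagonal. Symmetry makes its gradient vanish there. Taylor's theorem gives
$$e=\frac{Z^5}{720}\big(\omega^5+\omega^7\psi(\alpha,\alpha')\big)\tag{15}$$
for a smooth function $\psi$.

Let $\omega_i$ be the cell widths in this coordinate. At a minimizer, $\sum\omega_i^5=O(n^{-4})$, so $\max\omega_i\to0$. Stationarity and (15) give
$$\log(\omega_{i+1}/\omega_i)=O(\omega_i^2+\omega_{i+1}^2).$$
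Summing shows that $\log(\omega_i/\omega_j)=O(\max_l\omega_l)$ for all $i,j$. Hence every minimizer lies in the convex set where $|n\omega_i-1|\le C/n$ for all $i$.

Consider a knot displacement $z$ in the $S$ coordinate, with $z_0=z_n=0$. Put $\Delta(z)=\sum_i(z_i-z_{i-1})^2$, so that $|z|^2\le n^2\Delta(z)$. On the convex set above, the terms $\omega^7\psi$ contribute
$$O\big(n^{-5}\Delta(z)+n^{-6}\Delta(z)^{1/2}|z|+n^{-7}|z|^2\big)=O(n^{-5})\Delta(z)$$
to the second derivative of $G$. Half of that second derivative therefore equals
$$\frac{Z^5}{72n^3}\big(1+O(1/n)\big)\Delta(z).\tag{16}$$
This proves strict convexity on the set, and hence uniqueness.

At the minimizer, the two cells next to $t_i$ have width $(1+O(1/n))/(nS'(t_i))$. Taylor's theorem gives $\|r\|_\infty=O(n^{-2})$ and, with relative error $O(1/n)$,
$$r_i=m''(t_i)w_i^2/12,\qquad c_i=m''(t_i)w_i .$$
Since $\nabla G=0$, the Hessian changes coordinates through $z_i=S'(t_i)\dot t_i$. The quadratic form of $\mathsf W$ becomes
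$$\sum_i\frac{r_ic_iz_i^2}{S'(t_i)^2}=\frac{Z^5}{12n^3}\big(1+O(1/n)\big)|z|^2.\tag{17}$$
The form $\Delta$ has eigenvalues $4\sin^2(j\pi/2n)$. Apply the min–max principle to the ratio of (16) and (17). ∎

Let $\theta^*$ be the parameter of $f^*$. Let $\mathcal V\subset L^2$ be the $2n$-dimensional space of functions that are affine on each cell, with jumps allowed. A parameter increment $\dot\theta$ has the tangent vector
$$v=\dot\beta_0+\dot\beta_1x+\sum_i\big\{\dot c_i(x-t_i)_+-c_i\dot t_i1_{\{x>t_i\}}\big\}.$$
Since all $c_i>0$, this identifies parameter increments with $\mathcal V$.

**Lemma A.8 (loss Hessian).** For fixed large $k$,
$$\|f_{\theta^*+\dot\theta}-f^*-v\|=o(\|v\|),\qquad\|f_{\theta^*+\dot\theta}-m\|^2=\mathcal A_k+\langle v,Hv\rangle+o(\|v\|^2),$$
where $H$ is positive definite on $\mathcal V$. The eigenvalues of $H^{-1}$ are the numbers $\mu_j$ of Proposition 3.

**Proof.** The remainder $f_{\theta^*+\dot\theta}-f^*-v$ has two terms for each knot. The first is $-\dot c_i\dot t_i1_{\{x>t_i\}}\in\mathcal V$. The second is $c_i+\dot c_i$ times a nonnegative triangle next to $t_i$, of height and base $|\dot t_i|$. This gives the first claim. Since $r\perp\mathcal V$, expanding the loss gives
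$$\langle v,Hv\rangle=\|v\|^2-\sum_ir_ic_i\dot t_i^2 .$$
Let $T:\mathcal V\to\mathbb R^k$ record the jumps, so that $(Tv)_i=-c_i\dot t_i$. Then $H=I-T^*\mathsf DT$ with $\mathsf D=\operatorname{diag}(r_i/c_i)$. It is the identity on $\ker T$, which has dimension $k+2$. Its other eigenvalues are those of $I-\mathsf D^{1/2}\Gamma\mathsf D^{1/2}$, where $\Gamma=TT^*$.

The reproducing kernel $\kappa$ of the lines on a cell $[a,a']$ of width $w$ satisfies $\kappa(a,a)=\kappa(a',a')=4/w$ and $\kappa(a,a')=-2/w$. Thus $\Gamma$ is tridiagonal, with
$$\Gamma_{ii}=4/w_i+4/w_{i+1},\qquad\Gamma_{i-1,i}=2/w_i .$$
By the normal equations, the fitted line has derivative $\kappa(\cdot,a')r(a')$ in $a'$ and $-\kappa(\cdot,a)r(a)$ in $a$. Differentiate $\partial_iG=r(t_i-)^2-r(t_i+)^2$, and use $r'(t_i-)-r'(t_i+)=c_i$. This gives
$$\tfrac12\partial_i\partial_jG=r_ic_i1_{\{i=j\}}-r_i\Gamma_{ij}r_j .$$
Hence $I-\mathsf D^{1/2}\Gamma\mathsf D^{1/2}=\tfrac12\mathsf W^{-1/2}\nabla^2G\,\mathsf W^{-1/2}$. Apply Lemma A.7. ∎

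**Proof of Proposition 3.** Fix $k$, and allow constants to depend on it. We first establish uniform integrability.

By Lemma A.6, there is $\xi>0$ such that $\Xi\le\xi$ places $\hat\theta$ in a small ball around $\theta^*$, where clipping is inactive. Along a segment in this ball, the one-sided derivatives of $(y-f_\theta(x))^2$ are bounded linear combinations of the functions that define $\Xi$. Therefore
$$\big|(P_N-P)\{(y-f_\theta)^2-(y-f^*)^2\}\big|\le C\,\Xi\,|\theta-\theta^*|.$$
Since $H\succ0$, optimality gives $|\hat\theta-\theta^*|\le C\Xi$ on this event. On the complement, the forecast is bounded and $\Xi>\xi$. In both cases,
$$\|\tilde f-f^*\|^2+\big|\|\tilde f-m\|^2-\mathcal A_k\big|\le C\,\Xi^2.\tag{18}$$
The variables $N\Xi^2$ are bounded in $L^2$, so they are uniformly integrable.

Next we use Theorem 5.23 of van der Vaart (1998). It states that a consistent M-estimator is asymptotically linear under three conditions. The loss is almost surely differentiable at $\theta^*$, it is locally Lipschitz with a square-integrable constant, and its mean has a nonsingular second-order expansion. All three hold here. Thus the tangent vector of a replicate is
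$$v=H^{-1}\frac1N\sum_{i\in\text{subsample}}\zeta_i+o_P(N^{-1/2}),$$
where $\zeta_i\in\mathcal V$ is defined by $\langle\zeta_i,g\rangle=(Y_i-f^*(X_i))g(X_i)$ for $g\in\mathcal V$. The $\zeta_i$ are centered, and their covariance $\Sigma$ satisfies $\langle g,\Sigma g\rangle=\int(\sigma^2+r^2)g^2$.

Two subsamples share $(q+o_P(1))N$ observations. Hence $\sqrt Nv_1$ and $\sqrt N(v_1-v_2)$ are asymptotically centered normal, with covariances $H^{-1}\Sigma H^{-1}$ and $2(1-q)H^{-1}\Sigma H^{-1}$. Lemma A.8 and (18) give
$$N(\mathcal L_{k,1}-\mathcal A_k)\to\operatorname{tr}(H^{-1}\Sigma),\qquad N\,\mathrm E\|\tilde f_1-\tilde f_2\|^2\to2(1-q)\operatorname{tr}(H^{-2}\Sigma).$$
Substitute these limits into (1), and take an orthonormal eigenbasis $(g_j)$ of $H$. This proves (5), with $s_j=\sigma^2+\int r^2g_j^2$. For frozen knots, the same calculation applies on $\ker T$.

Finally, (7) follows from (6) and the classical sums
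$$\sum_{j=1}^{n-1}\csc^2\frac{j\pi}{2n}=\frac23(n^2-1),\qquad\sum_{j=1}^{n-1}\csc^4\frac{j\pi}{2n}=\frac4{45}(n^2-1)(2n^2+7).\tag{19}$$
∎

### A.4 The quadratic target

**Proof of Proposition 4.** After a change of sign, we may assume $m''>0$. Now $G=(m'')^2\sum_iw_i^5/720$, so equal cells give the unique minimizer for every $k$. The formulas for $r_i$ and $c_i$, and hence (16) and (17), are exact. The rest of Section A.3 applies unchanged, and (19) gives $d_1$ and $d_2$.

On each cell, $r$ is the same multiple of the rescaled Legendre polynomial $P_2$. The averages of $P_2^2$, $P_1P_2^2$, and $3P_1^2P_2^2$ are $1/5$, $0$, and $11/35$. Hence
$$\sigma^2+\mathcal A_k\le s_j\le\sigma^2+\tfrac{11}7\mathcal A_k,$$
so $s_j\le\frac{11}7s_1$ for all $j$. With $\tau=1/6$, each factor $\mu_j(1-\mu_j/6)$ is at most $3/2$. Also $\mu_1\ge6n^2/\pi^2>0.6n^2$. For $n\ge5$, it follows that
$$\frac{qV_{k,6}}{s_1}\le-0.6n^2(0.1n^2-1)+\frac{33}{14}(2n-1)<0 .$$
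By (5), $\mathcal L_{k,6}(2h)-\mathcal L_{k,6}(h)=-V_{k,6}/(2h)+o(1/h)$, which is positive for large $h$. ∎
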